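# Entropic Metric Alignment with Few Known Distances: Sharp Thresholds for the Weighted Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Gromov-Wasserstein (GW) matching can handle incomplete distance matrices by giving missing entries zero weight. We determine how far this device can be pushed, for uniformly weighted samples of equal size and diameter at most one. If each point has at most $\Delta$ known distances, every global minimizer has mutual information at most $\ln(12\Delta^2)$, however small the regularizer $\alpha$ is. For large samples and large $\Delta$, we compute the optimal value under the best oblivious choice of known distances. Up to an explicit error, it is the value of a *partial* matching problem that discards mass at price $\alpha\ln\Delta^2$.

Two sharp thresholds follow when the sample size tends to infinity and then $\alpha\to0$. Recovering the GW value of two fixed compact spaces at positive GW distance takes $\Delta=\exp((\kappa_*/2+o(1))/\alpha)$, with $\kappa_*>0$ given by a variational formula. Matching two copies of a closed $d$-manifold at full resolution takes $\Delta=\alpha^{-d/4+o(1)}$. Both thresholds are attained by measuring random pairs on one shape and random groups on the other.

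**Keywords:** Gromov-Wasserstein, incomplete distances, entropy, lower bounds

## 1 Introduction

Correspondence algorithms that compare pairwise distances need a quadratic amount of input. These distances can be expensive to obtain, so one would like to match shapes from a few distances per point.

Solomon, Peyré, Kim and Sra [2016, §5.3] propose a way to do so within entropic GW matching. Each shape carries a weight matrix marking its known distances, and each distortion term is multiplied by one weight from each shape. Their algorithm extends to this objective, but they do not analyze how many distances it needs.

The product of weights creates a loophole. A pair of matched points is penalized only if its distance is known on *both* shapes. A coupling can therefore lower its cost by sending known distances to unknown ones. Doing so requires a sharp coupling, which the entropic term penalizes. The regularizer thus acquires a second role: it sets the price of evading the measurements.

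We compute this price. Suppose the two shapes have at most $\Delta_0$ and $\Delta$ known distances per point. On large samples, any part of a coupling can be concealed at about $\ln(\Delta_0\Delta)$ units of entropy per unit mass. We also construct measurements against which concealment is no cheaper, to leading order. Spectral expansion is not enough for this, since nearly optimal expanders can allow concealment at half the price.

**Contributions.** For uniformly weighted samples of equal size, with precise hypotheses given below, we prove:

- a cap on the sharpness of every global minimizer, for all regularizers and all weights of bounded degree (Proposition 1);
- a measurement design under which no coupling with density below $\Delta_0\Delta/\mathrm{polylog}(\Delta_0\Delta)$ can conceal appreciable distortion (Proposition 3);
- matching bounds that identify the weighted value with a partial matching value, for arbitrary bounded metrics (Theorem 1); and
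- the exact exponent of the number of distances needed as $\alpha\to0$, for fixed compact spaces and for isometric manifolds (Theorems 2 and 3).

These results concern the global optimum of the weighted objective. They do not bound other estimators or describe the local optimum that an iteration reaches.

## 2 Related Work

**Scalable GW matching.** The GW distance is due to Mémoli [2011]. Its cost has been reduced by sampling the linearized objective [Kerdoncuff et al. 2021], sparsifying the coupling [Li et al. 2023], quantizing the domains [Chowdhury et al. 2021], and factoring the distance matrices [Scetbon et al. 2022; Houry et al. 2026]. In our setting the measurements are fixed first, and the coupling is then optimized against them. We know of no earlier threshold for this objective.

**Graph packing.** The closest precursor of our lower bounds is the theorem of Sauer and Spencer [1978]: two $n$-vertex graphs of maximum degrees $\Delta_0,\Delta$ have an edge-disjoint placement if $2\Delta_0\Delta<n$. This gives a permutation with zero weighted distortion. Its entropic cost is $\alpha\ln n$, however, so it says nothing at fixed $\alpha$ and large $n$. Proposition 1 adapts their exchange argument to remove the dependence on $n$.

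**Query complexity.** Fischer and Matsliah [2008], Onak and Sun [2018], and Chakraborty et al. [2021] count the entries needed to test graph isomorphism. They allow arbitrary algorithms and have no regularizer.

**Partial matching.** Linear prices for unmatched mass appear in [Caffarelli and McCann 2010]. Partial and unbalanced GW problems appear in [Chapel et al. 2020; Séjourné et al. 2021]. Those models relax the marginal constraints deliberately. Here partial matching emerges although both marginals are enforced exactly.

**Tools.** Our construction uses the lossless condensing property of random bipartite graphs, an idea from [Capalbo et al. 2002], and a change of measure in the style of [McAllester 1999]. The limits in §5 use the block approximation of Carlier et al. [2017]. The scale $\frac d2\alpha\ln(1/\alpha)$ is familiar from entropic transport [Carlier et al. 2023].

## 3 Matching with Sparse Weights

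### 3.1 The Weighted Objective

Let $X$ and $Y$ have $n$ points each, with symmetric distance matrices $\mathbf D_0,\mathbf D$ taking values in $[0,1]$. We call $z=(x,y)\in X\times Y$ a *cell* and write $\operatorname{avg}$ for a uniform average.

A *subcoupling* is a matrix $\Gamma\ge0$ whose row and column averages are at most $1$. Its mass is $|\Gamma|=\operatorname{avg}\Gamma$, and it is a *coupling* if $|\Gamma|=1$. Put $I(\Gamma)=\operatorname{avg}\Gamma\ln\Gamma$. For a coupling this is the mutual information, which lies in $[0,\ln n]$. For a subcoupling, $I\ge-1/e$.

A *mask of degree $\Delta$* is a symmetric nonnegative $n\times n$ matrix with zero diagonal, at most $\Delta$ nonzero entries per row, and row sums at most $n$. The last condition fixes the scale relative to $\alpha$. For example, a $\Delta$-regular pattern receives weights $n/\Delta$. Throughout, $\mathbf W_0,\mathbf W$ are masks of degrees $\Delta_0,\Delta\ge1$, and
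$$N:=\Delta_0\Delta,\qquad \Lambda:=\ln N.$$

With the loss $L(z,z')=(\mathbf D_0(x,x')-\mathbf D(y,y'))^2$, the full and weighted distortions are
$$\mathcal E(\Gamma)=\operatorname*{avg}_{z,z'}L(z,z')\Gamma(z)\Gamma(z'),$$
$$\mathcal E_W(\Gamma)=\operatorname*{avg}_{z,z'}\mathbf W_0(x,x')\mathbf W(y,y')L(z,z')\Gamma(z)\Gamma(z').$$
The second is objective (8) of [Solomon et al. 2016]. For $\alpha>0$, we compare three values:
$$V_\alpha=\min_{\text{couplings}}(\mathcal E+\alpha I),\qquad V^W_\alpha=\min_{\text{couplings}}(\mathcal E_W+\alpha I),$$
$$P_{\alpha,\kappa}=\min_{\text{subcouplings }A}\big[\mathcal E(A)+\alpha I(A)+\kappa(1-|A|)\big].$$
The last is partial matching with complete data and price $\kappa$ for unmatched mass. A *weighted minimizer* is a coupling attaining $V^W_\alpha$.

A random pair of masks is an *oblivious design* if
$$\mathbb E[\mathbf W_0(x,x')\mathbf W(y,y')]\le\big(\tfrac n{n-1}\big)^2\quad\text{for all }x,x',y,y'.$$
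Any two fixed masks become an oblivious design when their points are relabeled independently at random.

### 3.2 Concealing Distortion

Our first result holds even for masks chosen with knowledge of the shapes.

**Proposition 1.** *If $n\ge6N$, there is a coupling, depending only on the masks, with $\mathcal E_W=0$ and $I\le\ln(12N)$. For all $n$ and all $\alpha>0$, every weighted minimizer has $I\le\ln(12N)$.*

A permutation has $I=\ln n$. So when $n$ is much larger than $N$, decreasing $\alpha$ does not drive the minimizer toward a permutation.

It is also possible to keep one part of a coupling and conceal only the rest.

**Proposition 2.** *Let $0<\varepsilon\le1/10$ and $n\ge N\varepsilon^{-8}$. For every subcoupling $A$ there is a coupling $\Gamma$ with*
$$\mathcal E_W(\Gamma)\le\mathcal E_W(A)+10\varepsilon,\qquad I(\Gamma)\le I(A)+(1-|A|)\Lambda+6\ln(1/\varepsilon).$$

The proofs are in Appendices A and B.

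## 4 An Optimal Design

### 4.1 Why Expansion Is Not Enough

Expanders are the natural candidates for masks. Suppose the rows sum to $n$, and the nontrivial eigenvalues of $\mathbf W_0/n,\mathbf W/n$ have modulus at most $\lambda_0,\lambda$. Then the total weight seen by a coupling is at least $1-\lambda_0\lambda\operatorname{avg}\Gamma^2$. For optimal expanders, this rules out concealment at densities below order $\sqrt N$.

Expansion gives no more than this. Take a prime $q\equiv1\pmod4$ with $q\ge13$. The Paley graph on $q$ vertices and its complement are edge-disjoint and have degree $\Delta=(q-1)/2$. Let the masks be supported on large random lifts of these two graphs. With high probability, all their nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta-1}+o(1)$ [Bordenave and Collins 2019].

Now set $\Gamma(x,y)=q$ when $x$ and $y$ lie over the same base vertex, and zero otherwise. This coupling has $\mathcal E_W=0$ and $I=\ln q=\frac12\Lambda+O(1)$.

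### 4.2 Pairs and Patches

To reach the full price $\Lambda$, we measure the two shapes differently. Assume
$$\Lambda\ge10,\qquad 100\Lambda^5\le\Delta_0,\Delta\le n,\tag{1}$$
and set
$$k_0=\lfloor\Delta_0/2\rfloor,\qquad k=\lceil32\Lambda^3\rceil,\qquad s=\lfloor\Delta/k\rfloor.$$
The *patch design* is defined as follows, with all random choices uniform and independent.

- **Source.** Draw permutations $\pi_1,\dots,\pi_{k_0}$ of $X$. For $x\ne x'$, let
$$\mathbf W_0(x,x')=\frac n{2k_0}\sum_i\big(\mathbf 1[\pi_ix=x']+\mathbf 1[\pi_ix'=x]\big).$$
- **Target.** Draw $k$ orderings of $Y$. Cut each into $\lfloor n/s\rfloor$ consecutive *patches* of size $s$, ignoring leftover points. For $y\ne y'$, let $\mathbf W(y,y')$ be $n/(ks)$ times the number of patches containing both.

These are independent masks of degrees $\Delta_0,\Delta$, and their entries have mean at most $1$. Hence the design is oblivious.

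**Proposition 3.** *Assume (1), and fix any symmetric loss $L$ with values in $[0,1]$. With probability at least $1-1/N$, the patch design satisfies*
$$\mathcal E_W(A)\ge\mathcal E(A)-12/\Lambda$$
*simultaneously for all subcouplings $A$ with entries at most $N/\Lambda^{12}$.*

The proof, in Appendix C, spends the two degrees in turn. Averaging over a target patch lowers the density bound by nearly a factor $\Delta$. The remaining density is below $\Delta_0$, where the random source pairs can control it.

### 4.3 The Price of Concealment

**Theorem 1.** *Assume (1) and $n\ge N\Lambda^8$. Fix $\mathbf D_0,\mathbf D$, and put $\delta=12(1/\Lambda+\alpha\ln\Lambda)$.*

*(a) Every oblivious design satisfies $\mathbb EV^W_\alpha\le P_{\alpha,\alpha\Lambda}+\delta$.*

*(b) With probability at least $1-1/N$, the patch design satisfies $V^W_\alpha\ge P_{\alpha,\alpha\Lambda}-\delta$ for all $\alpha>0$.*

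*Consequently, the patch design has $\mathbb E|V^W_\alpha-P_{\alpha,\alpha\Lambda}|\le3\delta+2/N$.*

*Proof.* For (a), let $A$ attain $P_{\alpha,\alpha\Lambda}$. Since $A$ does not depend on the masks, $\mathbb E\,\mathcal E_W(A)\le\mathcal E(A)+3/n$. Apply Proposition 2 with $\varepsilon=1/\Lambda$.

For (b), define the *diffuse part* of a coupling $\Gamma$ as
$$A=\Gamma\cdot\mathbf 1[\Gamma\le N/\Lambda^{12}].$$
On the event of Proposition 3,
$$\mathcal E_W(\Gamma)\ge\mathcal E(A)-12/\Lambda,\qquad I(\Gamma)\ge I(A)+(1-|A|)(\Lambda-12\ln\Lambda).\tag{2}$$
Adding the first inequality to $\alpha$ times the second gives (b).

The last claim follows from $|V-P|=(V-P)+2(P-V)_+$, because $V^W_\alpha\ge0$ and $P_{\alpha,\kappa}\le1$. ∎

## 5 Applications

Let $(\Sigma_0,\mu_0)$ and $(\Sigma,\mu)$ be compact metric probability spaces of diameter at most $1$. Take $n$-point samples, with repetitions allowed, whose empirical measures converge weakly to $\mu_0$ and $\mu$. Let $\Delta_0=\Delta$ depend on $\alpha$. **In this section, limits are taken with $n\to\infty$ first and then $\alpha\to0$.**

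### 5.1 General Shapes

Extend $\mathcal E$ to measures $\gamma$ on $\Sigma_0\times\Sigma$ with marginals at most $\mu_0,\mu$. Its minimum over measures of mass one is $\mathrm{GW}^2$. Define
$$p(\kappa)=\min_\gamma\big[\mathcal E(\gamma)+\kappa(1-|\gamma|)\big],\qquad \kappa_*=\sup_{|\gamma|<1}\frac{\mathrm{GW}^2-\mathcal E(\gamma)}{1-|\gamma|}.$$
Then $p(\kappa)<\mathrm{GW}^2$ for $\kappa<\kappa_*$, and $p(\kappa)=\mathrm{GW}^2$ otherwise.

Scaling down an optimal coupling shows that $\kappa_*\ge2\,\mathrm{GW}^2$. Completing $\gamma$ to a coupling adds at most $2(1-|\gamma|)$ to its distortion, so $\kappa_*\le2$.

**Theorem 2.** *Suppose $\alpha\ln\Delta^2\to\kappa\in(0,\infty)$.*

*(a) Every oblivious design has $\limsup\mathbb EV^W_\alpha\le p(\kappa)$. If $\kappa<\kappa_*$, this is strictly less than $\mathrm{GW}^2$.*

*(b) For the patch design, $V^W_\alpha\to p(\kappa)$ in mean. If $\kappa>\kappa_*$, every choice of weighted minimizers satisfies $\mathcal E(\Gamma)\to\mathrm{GW}^2$ in probability.*

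The proof is in Appendix D. The bound $\kappa_*\le2$ is sharp: matching a point to $m$ equally weighted points at mutual distance $1$ gives $\mathrm{GW}^2=1-1/m$. Hence $\Delta=e^{c/\alpha}$ suffices for every pair of spaces if $c>1$. If $0<c<1$, there is a pair whose value no oblivious design recovers.

### 5.2 Isometric Manifolds

For identical shapes $\kappa_*=0$, and the transition occurs on a finer scale. Let $\mathcal E^r$ denote distortion under the loss
$$L^r(z,z')=\mathbf 1\big[|\mathbf D_0(x,x')-\mathbf D(y,y')|>r\big].$$
For a coupling, this is the fraction of pairs distorted by more than $r$. Write $\ell=\ln(1/\alpha)$ and $r_\alpha=\sqrt\alpha\,\ell$.

**Theorem 3.** *Let $\Sigma_0=\Sigma$ be a smooth closed connected Riemannian manifold of dimension $d\ge1$, with geodesic distance and normalized volume. Then $V_\alpha/(\alpha\ell)\to d/2$, and the complete-data minimizers satisfy $\mathcal E^{r_\alpha}\to0$. Suppose further that $\ln\Delta^2/\ell\to\nu\in(0,\infty)$.*

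*(a) For arbitrary masks, $\limsup V^W_\alpha/(\alpha\ell)\le\nu$. For each $\beta>\nu/d$, every choice of weighted minimizers has $\liminf\mathcal E^{\alpha^\beta}(\Gamma)>0$.*

*(b) For the patch design, $V^W_\alpha/(\alpha\ell)\to\min(\nu,d/2)$ in mean. If $\nu>d/2$, every choice of weighted minimizers has $\mathcal E^{r_\alpha}(\Gamma)\to0$ in probability.*

The proof is in Appendix E. When $\nu<d/2$, we may take $\beta<1/2$ in (a), so every pair of masks loses resolution by a power of $\alpha$. For surfaces, the threshold is $\alpha^{-1/2+o(1)}$ known distances per point.

## 6 Discussion and Conclusion

In the weighted objective, sparsity and regularization interact through the price $\alpha\ln(\Delta_0\Delta)$. For isometric manifolds, this price only has to exceed the entropic cost of the true match, and polynomially many distances in $1/\alpha$ suffice. For shapes at positive GW distance, it has to exceed a fixed geometric cost, and exponentially many are needed.

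Several questions remain open. Propositions 1 and 3 leave a polylogarithmic gap in the critical density. We do not know whether independent random *pairs* on both shapes attain the full price, since our proof needs patches on one side. Finally, a local iteration might avoid concealed couplings even when they are globally optimal, so its data requirements could be smaller than those of the objective it minimizes.

## A Proof of Proposition 1

Say that cells $z,z'$ *conflict* if $\mathbf W_0(x,x')\mathbf W(y,y')>0$. A cell conflicts with at most $N$ cells, and never with itself.

Let $J=\lfloor n/(6N)\rfloor\ge n/(12N)$. We construct $J$ disjoint permutations, viewed as sets of cells, whose union has no conflict.

Suppose $j-1$ have been found, with $j\le J$. Choose the next permutation $\pi$ to minimize the number of *violations*, meaning conflicting or coinciding pairs of cells among the $j$ permutations. Let $S$ be their union. If a violation remains, it involves a cell $(x,y)$ of $\pi$.

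At most $j(N+1)$ cells of row $x$ belong to $S$ or conflict with a cell of $S$. The same holds for column $y$. Since
$$2j(N+1)+\Delta_0\le5jN<n,$$
there is an $x'$ with $\mathbf W_0(x,x')=0$ for which neither $(x,\pi x')$ nor $(x',y)$ is such a cell. Exchanging the images of $x$ and $x'$ removes a violation and creates none. This contradicts the choice of $\pi$.

For the final union $S$, the coupling $(n/J)\mathbf 1_S$ has $\mathcal E_W=0$ and $I=\ln(n/J)\le\ln(12N)$. Comparing any weighted minimizer with it proves the last claim when $n\ge6N$. When $n<6N$, use $I\le\ln n$. ∎

## B Proof of Proposition 2

The *deficits* of a subcoupling are one minus its row and column averages. Let $r_0(x),r(y)$ be the deficits of $A$. Both have mean $t=1-|A|$.

**Concealment.** We first find a matrix $H\ge0$ and a subcoupling $G\le A+H$ with
$$H\le T:=N\varepsilon^{-4},\qquad |H|\le t,\qquad |G|\ge1-3\varepsilon^2,\qquad \mathcal E_W(G)\le\mathcal E_W(A).$$
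If $t\le\varepsilon^2$, take $G=A$ and $H=0$.

Otherwise, form $S$ by including each cell independently with probability
$$\frac{r_0(x)r(y)}{tT}\le\frac{\varepsilon^2}N.$$
The row and column averages of $T\mathbf 1_S$ have means $r_0,r$ and variances at most $T/n\le\varepsilon^4$. Scale down the rows whose averages exceed $r_0$, and then the columns whose averages exceed $r$. The resulting matrix $H$ has $\mathbb E|H|\ge t-2\varepsilon^2$, and $A+H$ is a subcoupling.

Obtain $G$ from $A+H$ by erasing every cell that conflicts with a cell of $S$. A given cell is erased with probability at most $\varepsilon^2$, independently of its own membership in $S$. Since $H\le T\mathbf 1_S$, the expected erased mass is at most $\varepsilon^2$. Thus some outcome has $|G|\ge1-3\varepsilon^2$.

If two surviving cells conflict, neither lies in $S$. Therefore $\mathcal E_W(G)\le\mathcal E_W(A)$.

**Restoring the marginals.** Let $a_0,a$ be the deficits of $G$, with common mean $\rho\le3\varepsilon^2$. Put
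$$u_0=\varepsilon+(1-\varepsilon)a_0,\qquad u=\varepsilon+(1-\varepsilon)a,\qquad \Pi(x,y)=\frac{u_0(x)u(y)}{\operatorname{avg}u}\le\frac1\varepsilon.$$
Then $\Gamma=(1-\varepsilon)G+\Pi$ is a coupling.

The vectors $a_0'=\mathbf W_0a_0/n$ and $a'=\mathbf Wa/n$ have entries in $[0,1]$ and means at most $\rho$. Using $L\le1$ and the marginals of $\Gamma$,
$$\mathcal E_W(\Gamma)-\mathcal E_W(G)\le\frac2\varepsilon\operatorname*{avg}_{x,y}\Gamma(x,y)(\varepsilon+a_0'(x))(\varepsilon+a'(y))\le\frac2\varepsilon(\varepsilon^2+2\varepsilon\rho+\rho)\le10\varepsilon.$$

**Entropy.** Write $\Gamma=A_1+H_1+\Pi$ with $0\le A_1\le A$ and $0\le H_1\le H$. Convexity gives
$$I(\Gamma)\le I(A_1)+I(H_1)+I(\Pi)+\ln3.$$
The first three terms are at most $I(A)+1/e$, $t\ln T$ and $\ln(1/\varepsilon)$, respectively. Since $1/e+\ln3\le\ln(1/\varepsilon)$, the claim follows. ∎

## C Proof of Proposition 3

Set
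$$\varepsilon=1/\Lambda,\qquad U=k_0/\Lambda^3,\qquad M=\varepsilon^2sU/8.$$
Condition (1) gives
$$e^3\varepsilon^{-2}\le U\le n,\qquad sU\le\frac N{64\Lambda^6},\qquad kU\le N,\qquad M\ge\max\Big(1,\frac N{\Lambda^{12}}\Big).$$
It therefore suffices to treat subcouplings $A\le M$.

Replace $L$ by zero whenever $x=x'$ or $y=y'$. This preserves $\mathcal E_W$ and lowers $\mathcal E$ by at most $2/n$.

For a function $h$ on patches, write $\langle h_b\rangle=\frac s{kn}\sum_bh_b$. There are at most $kn/s$ patches, so $\langle1\rangle\le1$. For a matrix $g$ on $X\times b$ and a matrix $K$ on $X\times X$, define
$$Q_b(g;K)=\operatorname*{avg}_{z,z'\in X\times b}K(x,x')L(z,z')g(z)g(z').$$
Then $\mathcal E_W(A)=\langle Q_b(A;\mathbf W_0)\rangle$.

### C.1 Patches lower the density

**Lemma 1.** *With probability at least $1-N^{-2}$, every $f:Y\to[0,M]$ with $\operatorname{avg}f\le1$ satisfies $\langle f_b\mathbf 1[f_b>U]\rangle\le2\varepsilon$, where $f_b$ is the average of $f$ over $b$.*

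*Proof.* Index patches by their positions in the $k$ orderings. Put
$$\tau=\lceil\varepsilon n/M\rceil,\qquad \omega=\varepsilon k\tau\ln(eU)\ge8\Lambda\tau.$$
Fix a family $\mathcal B$ of at most $kn/(sU)$ patch indices and a set of $\tau$ points. Their number of incidences is a sum of independent hypergeometric variables with total mean at most $k\tau/U$. Chernoff's bound applies to such sums [Hoeffding 1963, Theorem 4]. The probability of at least $\varepsilon k\tau$ incidences is therefore at most
$$\big(e/(\varepsilon U)\big)^{\varepsilon k\tau}\le e^{-\omega/2},$$
where we used $U\ge e^3\varepsilon^{-2}$.

There are at most $(eU)^{kn/(sU)}\le e^{\omega/8}$ families, because $n/(sU)\le\varepsilon\tau/8$. There are at most $(eM/\varepsilon)^\tau\le N^\tau\le e^{\omega/8}$ point sets. So, outside an event of probability $e^{-\omega/4}\le N^{-2}$, each such family covers fewer than $\tau$ points more than $\varepsilon k$ times.

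Given $f$, we have $\langle f_b\rangle\le1$, so $\mathcal B=\{b:f_b>U\}$ is such a family. Hence
$$\langle f_b\mathbf 1[b\in\mathcal B]\rangle=\operatorname*{avg}_yf(y)\frac{\#\{b\in\mathcal B:y\in b\}}k\le\varepsilon+\frac{M(\tau-1)}n\le2\varepsilon.\qquad∎$$

### C.2 Removing the source mask

**Lemma 2.** *With probability at least $1-N^{-2}$, the following holds for every patch $b$. If $g\ge0$ on $X\times b$ has row averages at most $U$ and overall average at most $1$, then $Q_b(g;\mathbf W_0)\ge Q_b(g;1)-6\varepsilon$.*

*Proof.* We use the permanent inequality of Carlen, Lieb and Loss [2006]. For a nonnegative square matrix $B$ and a uniform permutation $\pi$, it states that
$$\mathbb E\prod_xB(x,\pi x)\le\prod_x\Big(\operatorname*{avg}_{x'}B(x,x')^2\Big)^{1/2}.$$

Condition on the patches. For a labeling $\phi:X\to b\cup\{\varnothing\}$, put $c_\phi(x,x')=L((x,\phi x),(x',\phi x'))$, with value zero if either label is $\varnothing$. Let $|\phi|$ count the labels other than $\varnothing$.

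Apply the inequality to $B=e^{-\varepsilon c_\phi}$ for each $\pi_i$. Since $e^{-2\varepsilon c}\le1-2\varepsilon(1-\varepsilon)c$ for $c\in[0,1]$, we obtain
$$\mathbb E\exp\big(-\varepsilon k_0n\operatorname{avg}(\mathbf W_0c_\phi)\big)\le\exp\big(-\varepsilon(1-\varepsilon)k_0n\operatorname{avg}c_\phi\big),$$
where $\mathbf W_0c_\phi$ is the entrywise product. By Markov's inequality, the bound
$$\operatorname{avg}(\mathbf W_0c_\phi)\ge(1-\varepsilon)\operatorname{avg}c_\phi-\frac{t_\phi}{\varepsilon k_0n}\tag{3}$$
fails with probability at most $e^{-t_\phi}$.

Let $v=n/U\ge1$, and choose $t_\phi=|\phi|\ln(sU)+(1+4\Lambda)v$. Then
$$\sum_\phi e^{-t_\phi}=(1+1/U)^ne^{-(1+4\Lambda)v}\le N^{-4v}.$$
There are at most $kn\le Nv\le N^{1+v}$ patches. Thus (3) holds for all $b$ and $\phi$ with probability at least $1-N^{-2}$.

Given $g$, draw labels independently with $\Pr[\phi x=y]=g(x,y)/(sU)$, assigning the remaining probability to $\varnothing$. Then $\mathbb E|\phi|\le v$, so $\mathbb Et_\phi\le5\Lambda v$. Averaging (3) over $\phi$ and multiplying by $U^2$ gives
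$$Q_b(g;\mathbf W_0)\ge(1-\varepsilon)Q_b(g;1)-\frac{5\Lambda U}{\varepsilon k_0}.$$
The last fraction equals $5\varepsilon$, and $Q_b(g;1)\le1$. ∎

### C.3 Removing the target mask

**Lemma 3.** *With probability at least $1-2^{-n}$, every subcoupling $A\le M$ satisfies*
$$\langle Q_b(A;1)\rangle\ge\mathcal E(A)-\varepsilon-s/n-1/s-2^{-n}.$$

*Proof.* For $\psi:Y\to X\cup\{\varnothing\}$, put $c_\psi(y,y')=L((\psi y,y),(\psi y',y'))$, again with value zero if either label is $\varnothing$. Let $Z_\psi=\operatorname{avg}(\mathbf Wc_\psi)$. Each off-diagonal entry of $\mathbf W$ has mean $\lfloor n/s\rfloor(s-1)/(n-1)$, so
$$\mathbb EZ_\psi\ge\operatorname{avg}c_\psi-s/n-1/s.$$

Call $\psi$ *bad* if $Z_\psi<\mathbb EZ_\psi-\varepsilon$. A transposition in one ordering changes $Z_\psi$ by at most $4/(kn)$. Exposing the $kn$ positions in turn therefore gives a martingale with increments at most $4/(kn)$. By Azuma's inequality, a fixed $\psi$ is bad with probability at most $e^{-\varepsilon^2kn/32}\le N^{-n}$.

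Let $\varpi$ be the law under which each label is independently $\varnothing$ with probability $1/2$, and uniform in $X$ otherwise. By Markov's inequality, with probability at least $1-2^{-n}$ the bad labelings have $\varpi$-measure at most $(2/N)^n$. Fix a mask with this property.

Given $A\le M$, draw labels independently with $\Pr[\psi y=x]=A(x,y)/n$. This law has density at most $(2M)^n$ with respect to $\varpi$. It therefore gives the bad labelings probability at most $(4M/N)^n\le2^{-n}$. Under this law, $Z_\psi\ge0$ has mean $\langle Q_b(A;1)\rangle$, and $\operatorname{avg}c_\psi\le1$ has mean $\mathcal E(A)$. The claim follows. ∎

### C.4 Combining the estimates

Since $n\ge\sqrt N$, all three lemmas hold with probability at least $1-1/N$.

For each patch, obtain $g_b$ by restricting $A$ to $X\times b$ and erasing the rows with average above $U$. Its overall average is at most $1$, by the column constraints on $A$. Let $\rho_b$ be the average of $A-g_b$ over $X\times b$. Lemma 1, applied to each row of $A$, gives $\langle\rho_b\rangle\le2\varepsilon$. By Lemma 2,
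$$Q_b(A;\mathbf W_0)\ge Q_b(g_b;\mathbf W_0)\ge Q_b(g_b;1)-6\varepsilon\ge Q_b(A;1)-2\rho_b-6\varepsilon.$$

Sum over patches, apply Lemma 3, and restore the original loss. The total error is at most
$$11\varepsilon+s/n+1/s+2^{-n}+2/n\le12\varepsilon.\qquad∎$$

## D Proof of Theorem 2

We first show that $P_{\alpha,\kappa}\to p(\kappa)$. Weak limits of sample subcouplings have marginals at most $\mu_0,\mu$. Mass and distortion are weakly continuous, and $I\ge-1/e$. This gives the lower bound.

For the upper bound, let $\gamma$ attain $p(\kappa)$ and fix $r\in(0,1)$. Partition each space into finitely many sets of diameter at most $r$ with null boundaries. On each product $S\times T$ of parts, put
$$A=(1-r)\frac{\gamma(S\times T)}{\mu_0(S)\mu(T)},$$
or zero if the denominator vanishes. For large $n$ this is a subcoupling, with entries bounded independently of $n$ and $\alpha$. Its mass tends to $(1-r)|\gamma|$, and its distortion is at most $\mathcal E(\gamma)+8r+o(1)$. Let $\alpha\to0$ and then $r\to0$.

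The value $P_{\alpha,\kappa}$ is $1$-Lipschitz in $\kappa$, and the error $\delta$ of Theorem 1 tends to zero. That theorem now gives (a) and the first assertion of (b).

Finally, let $\kappa_*<\kappa'<\kappa$, and let $A$ be the diffuse part of a weighted minimizer $\Gamma$. By (2), with probability tending to one,
$$V^W_\alpha\ge P_{\alpha,\kappa'}+(\alpha\Lambda-\kappa')(1-|A|)-\delta.$$
Both $V^W_\alpha$ and $P_{\alpha,\kappa'}$ tend to $\mathrm{GW}^2$, so $|A|\to1$ in probability. Hence
$$\mathcal E(\Gamma)\le\mathcal E(A)+2(1-|A|)\le V^W_\alpha+12/\Lambda+2(1-|A|)\to\mathrm{GW}^2.$$
The reverse inequality follows from weak compactness. ∎

## E Proof of Theorem 3

**Lemma 4.** *For each $\zeta\in(0,1)$ there are $\eta,r_0>0$ with the following property. If $0<r<r_0$ and $n$ is large enough, every subcoupling with $\mathcal E^r(A)\le\eta$ satisfies $I(A)\ge(|A|-\zeta)\,d\ln(1/r)$.*

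*Proof.* For landmarks $y_1,\dots,y_d$, let $F(y)=(\operatorname{dist}(y,y_i))_{i\le d}$. Fix $y$. Its cut locus is null, and the direction from $y$ to a $\mu$-random point has an absolutely continuous law on the unit sphere. So the Jacobian of $F$ at $y$ is nonzero for almost all landmarks.

By Fubini's theorem and the area formula, $F$ pushes $\mu$ to an absolutely continuous measure for almost all landmarks. The maximal function of that measure is finite almost everywhere. Consequently, for any $\eta'>0$ there is $K\ge1$ such that, outside a set of $(y_0,\dots,y_d)$ of measure $\eta'$,
$$\mu\{y:\|F(y)-F(y_0)\|_\infty\le3r\}<Kr^d\quad\text{for all }r>0.$$

Fix $r$, and insert a continuous cutoff between radii $2r$ and $3r$. Its integrals against the empirical measures $\mu_n$ converge uniformly in $(y_0,\dots,y_d)$. By the portmanteau theorem, for large $n$,
$$\mu_n\{y:\|F(y)-F(y_0)\|_\infty\le2r\}\le2Kr^d\tag{4}$$
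outside a set of $\mu_n^{d+1}$-measure $2\eta'$.

Let $m=|A|$. If $m\le\zeta/2$, the lemma follows from $I\ge-1/e$ for small $r$. Otherwise, draw cells $z_0,\dots,z_d$ independently with probabilities proportional to $A$. With probability at least
$$1-d\eta/m^2-2\eta'/m^{d+1},$$
inequality (4) holds and $L^r(z_0,z_i)=0$ for $1\le i\le d$. Choose $\eta,\eta'$, depending only on $\zeta$ and $d$, so that this probability is at least $1-\zeta/2$.

We can then fix $z_1,\dots,z_d$ so that the set $S$ of cells $z_0$ with both properties carries $A$-mass at least $m-\zeta/2$. Any two cells $(x,y_0),(x,y)$ of $S$ satisfy $\|F(y)-F(y_0)\|_\infty\le2r$. By (4), $S$ occupies at most a fraction $2Kr^d$ of each row. Jensen's inequality on $S$, together with $u\ln u\ge-1/e$, gives
$$I(A)\ge(m-\zeta/2)\ln\frac1{2Kr^d}-\frac2e$$
for small $r$. This implies the lemma. ∎

**Complete data.** Partition $\Sigma$ into $O(\alpha^{-d/2})$ sets of diameter at most $\sqrt\alpha$ with null boundaries. The two samples give each set asymptotically equal mass. Couple these masses with diagonal mass $1-o(1)$, and spread the coupling uniformly within each block. The result has $\mathcal E\le4\alpha+o(1)$ as $n\to\infty$, and $I\le\frac d2\ell+O(1)$.

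Thus $V_\alpha\le(\frac d2+o(1))\alpha\ell$. Since $L^r\le L/r^2$, every minimizer has $\mathcal E^{r_\alpha}=O(1/\ell)$. Lemma 4 gives the matching lower bound on $V_\alpha$, because $\ln(1/r_\alpha)\sim\ell/2$.

**Part (a).** Proposition 1 gives $V^W_\alpha\le\alpha\ln(12N)$, and $I(\Gamma)\le(\nu+o(1))\ell$ for every weighted minimizer. Choose $\zeta$ with $(1-\zeta)d\beta>\nu$. Lemma 4, with $r=\alpha^\beta$, then forces $\mathcal E^r(\Gamma)>\eta$.

**Part (b).** Apply Proposition 3 to the loss $L^{r_\alpha}$. With probability tending to one, the diffuse part $A$ of every weighted minimizer satisfies
$$\mathcal E^{r_\alpha}(A)\le V^W_\alpha/r_\alpha^2+12/\Lambda=O(1/\ell).$$
Lemma 4 and the entropy inequality in (2) now give
$$\frac{V^W_\alpha}{\alpha\ell}\ge\frac d2|A|+\nu(1-|A|)-o(1).\tag{5}$$

Conversely, $V^W_\alpha\le\alpha\ln(12N)$. Testing the weighted objective on a complete-data minimizer also gives $\mathbb EV^W_\alpha\le V_\alpha$. These bounds, together with (5) and $V^W_\alpha\ge0$, prove convergence in mean to $\min(\nu,d/2)$.

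If $\nu>d/2$, then (5) forces $|A|\to1$ in probability. Therefore
$$\mathcal E^{r_\alpha}(\Gamma)\le\mathcal E^{r_\alpha}(A)+2(1-|A|)\to0.\qquad∎$$
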